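\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{cite}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\PW{\mathsf{PW}}
\def\Lags{\mathcal L}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\eps{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Undecidability of the Return Property for Modulo Hysteresis with Transient Dependent Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo hysteresis encoder whose folding times depend on the folding transient may keep folding after its input has died out.
The recovery guarantee of Beckmann and Jeschke for this encoder assumes the return property, namely that the output eventually equals the input.
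We ask whether this property can be tested and show that, in general, it cannot.
For any rational threshold, hysteresis and transient, every concave folding function is a uniform limit of concave piecewise linear ones with rational vertices for which the problem is undecidable.
This holds even if the inputs are restricted to the rational multiples of one computable bandlimited pulse of sufficiently large bandwidth.
The reason is that a suitable folding function makes the distances between folds follow any prescribed bounded map built from rational affine functions, maxima and minima.
The results concern the exact, noise-free model, in which several folds may occur at the same instant.
\end{abstract}

\section{Introduction}

Shannon's sampling theorem~\cite{Shannon1949} recovers a signal in the Paley-Wiener space $\PW_\Omega$ from uniform samples, whatever its amplitude.
An analog-to-digital converter (ADC), however, clips all values outside a fixed range $[-\lambda,\lambda]$.
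Unlimited sampling~\cite{Bhandari2021} avoids this loss by folding the signal back into the range before it is sampled.
For ideal, instantaneous folds, both identifiability and stability have been studied in detail, see e.g.~\cite{Romanov2019,Romero2026}.

Physical folds take time.
The modulo hysteresis model of Florescu, Krahmer and Bhandari~\cite{Florescu2022} therefore spreads a fold of height $2\lambda-h$ over a transient of length $\alpha$.
Beckmann and Jeschke~\cite{Beckmann2025,Beckmann2026} introduced the operator $\Mod_\lambda^{h,j}$, in which the transition is a concave folding function $j$ and a fold is triggered whenever the actual output reaches $\pm\lambda$.
This keeps the output in range, but it closes a feedback loop, since unfinished folds can trigger new ones.
Spurious threshold crossings caused by loop delay have also been reported in hardware~\cite{Li2025}.

An input $g$ has the \emph{return property} if $\Mod_\lambda^{h,j}g(t)=g(t)$ for all large $t$.
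The reconstruction theorem~\cite[Theorem~6]{Beckmann2026} assumes this property and needs a bound for the time of return.
For decaying inputs and $0<h<\lambda$, return is automatic if the folding times ignore the transient~\cite[Proposition~1]{Beckmann2026}.
For $\Mod_\lambda^{h,j}$ it is guaranteed if, in addition, $\|g''\|_\infty\le 2h/\alpha^2$~\cite[Proposition~3]{Beckmann2026}, whereas certain folding patterns of the linear transition continue forever~\cite[Proposition~4]{Beckmann2026}.
The gap between these two sufficient conditions raises the following questions.
\begin{enumerate}[label=\Roman*)]
\item How complicated can self-sustained folding be?\label{Q1}
\item Is there a criterion that decides, for a given encoder, whether an input returns?\label{Q2}
\end{enumerate}

\paragraph*{Contribution}
Let $\lambda,\alpha>0$ and $h<2\lambda$ be rational.
Uniformly close to any concave folding function, we construct concave piecewise linear folding functions with rational vertices for which
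\begin{enumerate}[label=\roman*)]
\item the distances between folds, after the input has ended, follow the orbits of a prescribed bounded map built from rational affine functions, maxima and minima (Theorem~\ref{thm:simulation});
\item the return problem for compactly supported, rational, piecewise linear inputs is equivalent to the halting problem (Theorem~\ref{thm:undecidable}(a));
\item for one computable pulse $\phi\in\PW_\Omega$ with large $\Omega$, it is undecidable for which rational gains $A$ the input $A\phi$ returns, and the return time has no computable bound (Theorem~\ref{thm:undecidable}(b) and Corollary~\ref{cor:time}).
\end{enumerate}
Thus the answer to \ref{Q1} is that folding can carry out arbitrary computations, and the answer to \ref{Q2} is negative.

That piecewise affine maps simulate Turing machines is classical~\cite{Moore1990,Koiran1994,Siegelmann1995}, and we use this idea in Section~\ref{sec:undecidable}.
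Undecidability is also known for the stability of saturated linear systems~\cite{Blondel2001} and for the stationarity of signed Hawkes processes~\cite{Baeumer2026}.
Closest to our construction is the work of Maass~\cite{Maass1996}, whose networks of spiking neurons store numbers in time differences and process them on linear pieces of the response functions.
Unrolling a network in time on a single node with delayed feedback appears in~\cite{Appeltant2011,Stelzer2021}, where the input or the feedback is modulated externally.
These constructions do not apply to $\Mod_\lambda^{h,j}$.
It has one node, no external clock and one monotone concave response, so that a change of slope intended for one pair of folds acts on all the others.
Moreover, halting has to extinguish the entire oscillation.
The new part of this paper is a construction that meets these constraints.

\paragraph*{Paper overview}
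Section~\ref{sec:dynamics} recalls the operator and shows how to prescribe finitely many folds.
Section~\ref{sec:programming} builds a folding function that executes a given recursion.
Section~\ref{sec:undecidable} contains the simulation and undecidability theorems, and Section~\ref{sec:conclusion} discusses their scope.

\section{Folding Dynamics}\label{sec:dynamics}

We write $t_+=\max\{t,0\}$.
An \emph{input} is a Lipschitz function $g\colon\R\to\R$ that tends to zero at $\pm\infty$.
A continuous piecewise linear function is called \emph{rational} if it has finitely many vertices, all with rational coordinates.

\begin{definition}[{\cite[Definitions~1 and~3]{Beckmann2026}}]
A \emph{concave folding function} with transient $\alpha>0$ is a continuous function $j$ that vanishes on $(-\infty,0]$, equals $1$ on $[\alpha,\infty)$ and has a finite, nonincreasing right derivative on $[0,\infty)$.
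For $\lambda>0$, $h<2\lambda$ and an input $g$, choose $\kappa_0$ with $|g|<\lambda$ on $(-\infty,\kappa_0]$, put $\zeta_0=g$ and
\begin{equation*}
\kappa_{n+1}=\inf\{t>\kappa_n \mid |\zeta_n(t)|\ge\lambda\},\qquad
\zeta_{n+1}=\zeta_n-(2\lambda-h)\sgn(\zeta_n(\kappa_{n+1}))\,j(\cdot-\kappa_{n+1}),
\end{equation*}
where $\zeta_{n+1}=\zeta_n$ if $\kappa_{n+1}=\infty$.
The output is $\Mod_\lambda^{h,j}g=\lim_n\zeta_n$.
\end{definition}

The folding times do not accumulate, and the output has modulus $\lambda$ at each of them; see Proposition~2, its proof and Theorem~3 in~\cite{Beckmann2026}.
We say that $g$ is \emph{folded endlessly} if all $\kappa_n$ are finite.
Such an input does not return.

Rescaling amplitude and time by rational factors affects none of our claims.
In all constructions we therefore assume that $2\lambda-h=1$, with $\lambda>0$ an arbitrary rational number, and we let the construction choose $\alpha$.

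A piecewise linear concave folding function has the form $j(t)=\int\min\{t_+,\tau\}\,\d\mu(\tau)$, where $\mu$ is a positive measure with finite support in $(0,\alpha]$ and $\int\tau\,\d\mu(\tau)=1$.
We call the atoms of $\mu$ \emph{knots} and their masses \emph{weights}.
For $t>0$ we write $j'(t)=\mu([t,\infty))$ for the left derivative.
The initial slope of $j$ is the total mass $\|\mu\|$.
Let the \emph{count} $c(t)$ be the sum of the signs of all folds in $(-\infty,t]$.
Then the output $y$ satisfies
\begin{equation}\label{eq:output}
y(t)=g(t)-\int\!\!\int_{t-\tau}^t c(u)\,\d u\,\d\mu(\tau),\qquad
\partial_+y(t)=\partial_+g(t)+\int\bigl(c(t-\tau)-c(t)\bigr)\,\d\mu(\tau).
\end{equation}

As in the proof of~\cite[Proposition~4]{Beckmann2026}, folds are repeated at the same instant until the output points back into the range.
Each of them lowers the outward slope by $\|\mu\|$.
Hence, if the output reaches $\pm\lambda$ with outward right derivative $v$, then
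\begin{equation}\label{eq:burst}
(m-1)\|\mu\|<v<m\|\mu\|,\quad m\in\N\quad\implies\quad\text{exactly $m$ folds occur at that instant.}
\end{equation}
We call them a \emph{burst}.
The input can enforce almost any finite sequence of bursts.

\begin{lemma}\label{lem:start}
Let $j$ be a rational concave folding function, let $t_1<\dots<t_p<T$ be rational and $m_1,\dots,m_p\in\Z\setminus\{0\}$.
Assume that no difference $t_i-t_{i'}$ with $i'<i$ is a knot and that $s=\sum_i m_i\,j(\cdot-t_i)$ satisfies $|s(T)|<\lambda$.
Then one can compute an input $g_0$ with compact support in $(-\infty,T)$ whose folds up to time $T$ are exactly bursts of $|m_i|$ folds of sign $\sgn m_i$ at the times $t_i$.
It can be chosen rational and piecewise linear, or as a $\Cont^1$ spline with rational data.
In the second case, all inputs that are close to $g_0$ in the norm $\|g\|_\infty+\|g'\|_\infty$ produce the same bursts up to time $T$, at times depending continuously on the input.
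\end{lemma}

\begin{proof}
The function $s_i=\sum_{i'<i}m_{i'}\,j(\cdot-t_{i'})$ is affine near $t_i$.
There we set
\begin{equation*}
g_0(t)=s_i(t)+\sgn(m_i)\bigl(\lambda+(|m_i|-\tfrac12)\|\mu\|\,(t-t_i)\bigr),
\end{equation*}
so that $|g_0-s|<\lambda$ on a punctured neighbourhood of $t_i$.
We put $g_0=0$ far to the left and from shortly before $T$ onwards, and join these pieces inside the open polygonal tube $|g_0-s|<\lambda$.
By~\eqref{eq:burst} the folds are as claimed.
Each threshold is met transversally, the inequalities in~\eqref{eq:burst} are strict, and away from the $t_i$ the output on $(-\infty,T]$ keeps a positive distance from $\pm\lambda$.
The last statement thus follows from the implicit function theorem by induction on $i$.
\end{proof}

\section{Programming the Folding Function}\label{sec:programming}

We build an oscillation in which the count alternates between $r$ and $-r$.
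Each change of sign consists of a burst of $2r-1$ folds and one trailing fold.
Between the two, the output is almost at rest just inside the threshold.
The time of the trailing fold is therefore governed by knots of very small weight, which hardly disturb the oscillation.
These knots hold the program, and the trailing folds hold the data.

\subsection{Programs}

For an odd integer $M\ge5$ let $\bar n\in\{0,\dots,M-1\}$ be the residue of $n\in\Z$ modulo $M$, and let $n^\circ=n-\bar n$.
The indices $kM,\dots,kM+M-1$ form \emph{round} $k$.

\begin{definition}
A \emph{program} consists of rational numbers $\beta_{l,i}$, $0\le l,i<M$, with $\sum_{i=1}^{M-1}\beta_{l,i}=1$, and of numbers $\omega_l$ with $\omega_l=0$ for even $l$, $\omega_l\in\{0,\frac12\}$ for odd $l<M-2$, and $\omega_{M-2}=2$.
Given $z_n$ for $n<0$, its \emph{run with errors} $(e_n)_{n\ge0}$ takes for $z_n$ the smallest solution of $\Phi_n(z)=e_n$, as long as there is one, where
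\begin{equation*}
\Phi_n(z)=z-\omega_{\bar n}(z-z_{n^\circ})_+-\beta_{\bar n,0}-\sum_{i=1}^{M-1}\beta_{\bar n,i}\,z_{n-i}.
\end{equation*}
\end{definition}

If $\bar n\ne M-2$, then $\Phi_n$ is an increasing bijection.
If $n=kM+M-2$, then $\Phi_n(z)=H_k-|z-z_{kM}|$ with the \emph{test value} $H_k=\Phi_n(z_{kM})$.
A run can only stop at such an index.

A \emph{circuit map} is a map obtained from rational affine functions by finitely many compositions, maxima and minima.
We denote the last unit vector of $\R^d$ by $\mathbf u_d$.

\begin{lemma}\label{lem:program}
Let $F\colon\R^d\to\R^d$ and $H\colon\R^d\to\R$ be bounded circuit maps.
There are a program and constants $C,\Gamma$ such that, in every run, the vectors $Z_k=(z_{kM-d-3+l}-z_{kM-1})_{l=1}^d$ satisfy
\begin{equation*}
\|Z_{k+1}-F(Z_k)-e_{kM+M-3}\,\mathbf u_d\|_\infty\le CE_k,\qquad |H_k-H(Z_k)|\le CE_k,
\end{equation*}
whenever the left-hand sides are defined.
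Here $E_k$ is the sum of $|e_n|$ over the indices $n\ne kM+M-3$ of round $k$ computed so far.
If $|z_n|\le3$ for $n<0$ and $\sum_n|e_n|\le4$, then $|z_n|\le\Gamma$ throughout the run.
\end{lemma}

\begin{proof}
We first describe round $k$ without errors.
Position $0$ sets $z_{kM}=z_{kM-1}$.
Write $v_l=z_{kM+l}-z_{kM}$.
Positions $1,\dots,d$ copy $Z_k$ into $v_1,\dots,v_d$.
Since $\max\{u,u'\}=u'+(u-u')_+$, the maps $F$ and $H$ can be evaluated by affine operations and positive parts.
For each positive part $u_+$, where $u$ is affine in earlier $v_l$, we use a new odd position with $\omega_l=\frac12$.
Its equation $v_l-\frac12(v_l)_+=u$ gives $v_l=u+u_+$.
Positions $M-d-2,\dots,M-3$ store the coordinates of $F(Z_k)$, which are now affine in earlier $v_l$.
Position $M-2$ has the equation $v-2v_++H(Z_k)=0$, where $H(Z_k)$ is expressed without the stored coordinates.
All other positions, including $M-1$, set $v_l=0$.
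For large odd $M$ all lags are less than $M$, and in each equation the coefficients of the earlier $z_n$ sum to one.

With errors, each of these finitely many operations is Lipschitz, and the error at position $M-3$ only enters the last stored coordinate.
This gives the two estimates.
Finally, the $v_l$ are bounded because $F$ is bounded, and $z_{(k+1)M}-z_{kM}=e_{(k+1)M-1}+e_{(k+1)M}$.
\end{proof}

\subsection{A periodic folding pattern}

For the rest of this section we fix a program from Lemma~\ref{lem:program}, a concave folding function $j^\circ$ with transient $1$, and a tolerance $0<\varrho<1$.
Put $N=2M$, choose an integer $r\ge2$ with $\lambda N/r<\varrho/2$, and set
\begin{equation*}
\eta=\frac{2^{-M}}{100\,rN},\qquad \theta=\frac{\eta}{100\,r},\qquad \vartheta=(12r+2)\theta,\qquad
a_n=n+\eta\,2^{\bar n},\qquad b_n=a_n+2\theta .
\end{equation*}
The nominal count $c^*$ equals $(-1)^n(r-1)$ on $[a_n,b_n)$ and $(-1)^nr$ on $[b_n,a_{n+1})$.
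As $M$ is odd, $c^*(t+M)=-c^*(t)$, so $c^*$ has period $N$ and mean zero.

The shifts $\eta2^{\bar n}$ serve as addresses.
Distinct values of the \emph{lags} $\ell_{n,i}=a_n-a_{n-i}$ are at least $\eta$ apart, and for $1\le i<M$ the value $\ell_{n,i}$ determines both $\bar n$ and $i$.
The gaps $p_l=\ell_{l,1}$ satisfy $p_0<1<p_1<\dots<p_{M-1}$.

Define positive rational numbers $w,q,V$ by
\begin{equation}\label{eq:w}
q=(4r-2)w,\qquad V=2rq,\qquad \lambda=q\bigl(r(p_0-8\theta)-2\theta\bigr)+rw\bigl(\vartheta+\tfrac12\bigr).
\end{equation}
Since $r(1-p_0+8\theta)+2\theta\le r\eta2^M=1/(100N)$, we have
\begin{equation}\label{eq:margin}
\lambda\ge rq+0.49\,rw .
\end{equation}
Let $\tau_k=kN-p_0+3\theta$ and $\tau_k'=\tau_k+10\theta$.
For a piecewise linear concave folding function $j$ and $t\ge b_{n-1}$ we put
\begin{equation}\label{eq:P}
P_n^*(t)=r+\sum_{i\ge1}(-1)^i\Bigl((2r-1)\bigl(1-j(t-a_{n-i})\bigr)+1-j(t-b_{n-i})\Bigr).
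\end{equation}
This finite sum is $(-1)^n$ times the output produced, for zero input, by the nominal folds before $a_n$.

\begin{lemma}\label{lem:carrier}
There are $K\ge2$ and rational $\pi_1,\dots,\pi_K\ge0$ with sum one and $\pi_1,\pi_K>0$ such that
\begin{equation*}
\mu_0=w(\delta_\vartheta+\delta_{1/2})+\frac q2\sum_{k=1}^K\pi_k\bigl(\delta_{\tau_k}+\delta_{\tau_k'}\bigr)
\end{equation*}
defines a concave folding function $j_0$ with transient $\alpha=KN$ and $\|j_0(\alpha\,\cdot)-j^\circ\|_\infty<\varrho$.
For $j=j_0$ we have $P_n^*(a_n)=\lambda$ for all $n$.
\end{lemma}

\begin{proof}
By linear interpolation and a small perturbation, $j^\circ$ is within $\varrho/4$ of a function $\tilde\jmath(t)=\sum_{l=1}^Qu_l\min\{Qt_+/l,1\}$ with positive rational $u_l$ of sum one.
Let $\sigma=w(\vartheta+\frac12)+q(N-p_0+8\theta)$.
By~\eqref{eq:margin}, $\sigma<qN<\varrho/2$.
Take a large multiple $K$ of $Q$ and put
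\begin{equation*}
\pi_k=\frac{(1-\sigma)u_l}{qN(k-1)}\qquad\text{for }k=lK/Q,\quad 1\le l\le Q .
\end{equation*}
The remaining mass goes to $\pi_1$, which is positive for large $K$.
Then $\int\tau\,\d\mu_0=\sigma+qN\sum_k(k-1)\pi_k=1$.
The knots $\vartheta,\frac12,\tau_1,\tau_1'$ contribute a function with values in $[0,\sigma]$ to $j_0(\alpha\,\cdot)$.
The contribution of the other knots tends uniformly to $(1-\sigma)\tilde\jmath$ as $K\to\infty$.
This proves the approximation.

By~\eqref{eq:output}, for every $j$ with measure $\mu$,
\begin{equation}\label{eq:Psi}
P_n^*(a_n)=\int\Psi_n\,\d\mu,\qquad \Psi_n(\tau)=(-1)^{n+1}\int_{a_n-\tau}^{a_n}c^*(u)\,\d u .
\end{equation}
Here $\Psi_n(\tau)=r\tau$ for $0\le\tau\le\frac12$, and $\Psi_n(kN-u)=ru-2\theta$ for $2\theta\le u\le p_0$.
For $\mu=\mu_0$ the integral is thus $\lambda$ by~\eqref{eq:w}.
\end{proof}

Let $\Lags=\{\ell_{n,i}\mid n\in\Z,\ 1\le i<\alpha\}$.
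We have
\begin{equation}\label{eq:comb}
\tau_k-\ell_{n,kN-1}=3\theta+p_{\overline{n+1}}-p_0,
\end{equation}
which equals $3\theta$ if $\bar n=M-1$ and exceeds $\eta$ otherwise.
Hence $j_0$ is affine within distance $3\theta$ of $\ell_{n,i}\in\Lags$, with slope $q_i=q\sum_{kN>i}\pi_k$.
These slopes are positive and nonincreasing, $q_i=q$ for $i<N$, and $q_{2i}=q_{2i+1}$.
Consequently,
\begin{equation}\label{eq:balance}
\sum_{i=1}^{\alpha-1}(-1)^{i-1}q_i=q,\qquad (2r-1)\,j_0'(2\theta)=(2r-1)\,4rw=V .
\end{equation}
So the nominal output reaches the threshold at $a_n$ with speed $V$, and $2r-1$ folds bring it exactly to rest until $b_n$.
We now perturb this degenerate situation.

\subsection{Writing the program into the slopes}

Put $\beta_{l,i}=0$ for $i\ge M$ and $\gamma=q/(20\max_{l,i}\{1,|\beta_{l,i}|\})$.
The last parameter to be chosen is a small rational number $\eps>0$.
Constants in $O$-terms may depend on everything fixed so far, but not on $\eps$, on $n$ or on the input.
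Define
\begin{equation*}
\tau_*=\frac{\eps\theta(V+\gamma)}{(2r-1)w},\qquad
V_n=\sum_{i=1}^{\alpha-1}(-1)^{i-1}\bigl((2r-1)j'(\ell_{n,i})+j'(\ell_{n,i}-2\theta)\bigr),\qquad
\chi_n=\frac{\lambda-P_n^*(a_n)}q .
\end{equation*}
Both $V_n$ and $\chi_n$ depend on $j$ and have period $M$ in $n$.

\begin{lemma}\label{lem:slopes}
For all small $\eps$ there is a rational concave folding function $j$ with measure $\mu=\mu_0+w\delta_{\tau_*}+\eps\nu$, where $\nu$ is a signed measure of total variation $O(1)$, such that for all $\ell=\ell_{n,i}\in\Lags$
\begin{align}
j'(\ell+2\theta)&=(1-\eps)\,j'(\ell),\label{eq:S1}\\
j'(\ell)&=(1-\eps)\,j'(\ell-2\theta)-(-1)^i\eps\gamma\beta_{\bar n,i},\label{eq:S2}\\
(2r-1)\,j'(2\theta)&=(1-\eps)\,V_n.\label{eq:S3}
\end{align}
Moreover, $\chi_n=O(\eps)$ and $\chi_0-\chi_l\ge\eps$ for $0<l<M$.
Apart from $\tau_*$, the knots of $\mu_0$ and the points $\ell\pm\theta$ with $\ell\in\Lags$, all knots lie in $(\frac12,N-2)$ and have distance at least $\eta/2$ from $\Lags$.
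\end{lemma}

\begin{proof}
With positive rational constants $\Lambda,D$ to be chosen, we try
\begin{equation*}
\begin{aligned}
\nu={}&\sum_{\ell\in\Lags}\bigl(\nu_\ell^-\delta_{\ell-\theta}+\nu_\ell^+\delta_{\ell+\theta}\bigr)
+\sum_{l=0}^{M-2}\bigl((\Lambda+f_l)\,\delta_{p_l+\eta/2}+\Lambda\,\delta_{M+p_l+\eta/2}\bigr)\\
&+D\,\delta_{3/2}+f\,\delta_{1/2}+\tilde f\,(\delta_{\tau_K}-\delta_{\tau_1}).
\end{aligned}
\end{equation*}
Let $V_n[\nu]$ denote the expression for $V_n$ with $\nu([t,\infty))$ in place of $j'(t)$.
By~\eqref{eq:balance}, conditions \eqref{eq:S1}--\eqref{eq:S3} and $\int\tau\,\d\mu=1$ are equivalent to
\begin{gather*}
\nu_\ell^+=j'(\ell),\qquad \nu_\ell^-=j'(\ell-2\theta)+(-1)^i\gamma\beta_{\bar n,i},\\
V_n[\nu]-(2r-1)\,\nu(\R)=V_n\quad(0\le n<M),\qquad \int\tau\,\d\nu=-\frac{\theta(V+\gamma)}{2r-1}.
\end{gather*}
This is a square linear system for $\nu_\ell^\pm,f_l,f,\tilde f$ whose coefficients are rational affine functions of $\eps$.

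At $\eps=0$ the system is triangular.
The first line gives $\nu_\ell^+=q_i>0$ and $\nu_\ell^-=q_i+(-1)^i\gamma\beta_{\bar n,i}>0$.
A unit mass at a point $\tau$ with $\dist(\tau,\Lags)\ge3\theta$ contributes $2r$ to $V_n[\nu]$ if the number of $i\ge1$ with $\ell_{n,i}<\tau$ is odd, and $0$ otherwise.
Thus $f_l$ contributes $2rf_l$ if $n\le l$ and nothing if $n>l$.
The contributions of $\Lambda$ and $D$ do not depend on $n$, and those of $f$ and $\tilde f$ vanish.
Differences of consecutive equations therefore determine the $f_l$, independently of $\Lambda$ and $D$.
The equation for $n=0$ then determines $f$ through $\nu(\R)$, and the last equation determines $\tilde f$.

Hence, for small rational $\eps$ there is a rational solution within $O(\eps)$ of this one.
Fixing $\Lambda>\max_l|f_l|$ at $\eps=0$ makes $\mu$ positive for small $\eps$.
By~\eqref{eq:Psi} and Lemma~\ref{lem:carrier}, $\chi_n=O(\eps)$.
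Finally, $\Psi_n(\frac32)=2rp_{\bar n}-\frac32r-2\theta$, while the values of $\Psi_n$ at $\tau_*,\frac12,\tau_k$ do not depend on $n$.
Therefore
\begin{equation*}
\chi_0-\chi_l=\eps\bigl(2rD(p_l-p_0)/q+C_l\bigr)+O(\eps^2)
\end{equation*}
with $C_l$ independent of $D$, and it suffices to fix $D$ large.
\end{proof}

For this function $j$, the slope of $P_n^*$ is $V_n=V+O(\eps)$ on $(a_n-\theta,a_n+\theta)$.
By~\eqref{eq:S1} and~\eqref{eq:S2} it is $(1-\eps)V_n+\eps\gamma$ on $(a_n+\theta,b_n)$.
Hence, for $a_n-\theta\le t\le b_n$,
\begin{equation}\label{eq:window}
P_n^*(t)-P_n^*(a_n)-(1-\eps)V_n(t-a_n)=\eps V_n\min\{t-a_n,\theta\}+\eps\gamma(t-a_n-\theta)_+ .
\end{equation}
By~\eqref{eq:S3} and the choice of $\tau_*$,
\begin{equation}\label{eq:own}
(2r-1)\,j(u)=(1-\eps)V_n\,u+\eps\theta(V+\gamma)\qquad\text{for }\tau_*\le u\le\vartheta .
\end{equation}

Two local modifications insert the constants $\beta_{l,0}$ and the nonlinear terms of the program.
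For both we regard $j$ on $[0,\infty)$ as the minimum of its affine pieces, so that concavity is preserved.

\emph{Lifts.}
By~\eqref{eq:window} and~\eqref{eq:own}, the number
\begin{equation*}
B_n=P_n^*(b_n)-(1-\eps)P_n^*(a_n)-\eps\lambda-(2r-1)j(2\theta)
\end{equation*}
equals $\eps\theta(V_n-V)-\eps q\chi_n=O(\eps^2)$.
For each $0\le l<M$, add a constant $s_l=O(\eps^2)$ to the affine piece around $\ell_{l,2}$.
The two adjacent knots have weight at least $\eps q/2$, so they move by $O(\eps)$.
This changes $B_l$ by $((1-\eps)(2r-1)-1)s_l$ and does not change $B_n$ for $\bar n\ne l$.
As $r\ge2$, we can choose the $s_l$ so that
\begin{equation}\label{eq:bias}
B_n=-\gamma\eps^3\beta_{\bar n,0}\qquad\text{for all }n .
\end{equation}

\emph{Cuts.}
For each $l$ with $\omega_l>0$ put $\ell=\ell_{l,l}$ and include the affine function $t\mapsto j(\ell)+(j'(\ell)-\eps\gamma\omega_l)(t-\ell)$ in the minimum.
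This creates a knot of weight $\eps\gamma\omega_l$ at $\ell$.
Since $\gamma\omega_l\le q/10$, it moves the knot $\ell+\theta$ to the right by less than $\theta/4$.
It lowers $j$ between these two knots and changes nothing elsewhere.

From now on, $j$ is the resulting rational concave folding function, and $\mu$, $P_n^*$ and $\chi_n$ refer to it.
It satisfies \eqref{eq:S1}--\eqref{eq:S3}, \eqref{eq:own} and \eqref{eq:bias}.
Moreover, $\chi_n=O(\eps)$ and $\chi_0-\chi_l\ge\eps/2$ for $0<l<M$.
We also have $\|\mu\|=(4r+1)w+O(\eps)$ and, for small $\eps$, $\|j(\alpha\,\cdot)-j^\circ\|_\infty<\varrho$.

\subsection{Execution of the program}

We say that index $m$ is \emph{executed} if a burst at time $S_m$ takes the count to $(-1)^m(r-1)$ and the next fold, a single one at time $T_m$, takes it to $(-1)^mr$.
We then write
\begin{equation*}
S_m=a_m+x_m,\qquad T_m=b_m+\eps^2z_m .
\end{equation*}
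An input $g$ is \emph{prepared} if it has the following two properties.
First, its folds up to time $-\frac12$ are exactly those of the executed indices $m=-\alpha-2,\dots,-1$, with $|x_m-\chi_m|\le\eps^2$ and $|z_m|\le3$.
Second, on $[-\frac12,\infty)$ it is continuously differentiable with $|g'|\le\eps^2$, and
\begin{equation*}
\sum_{n\ge0}G_n\le4,\qquad\text{where}\quad G_n=\frac2{\gamma\eps^3}\max_{|t-n|\le1/2}|g(t)| .
\end{equation*}

\begin{theorem}\label{thm:execution}
Let $\eps$ be sufficiently small, let $g$ be prepared and let $n\ge0$.
Assume that the indices $0,\dots,n-1$ have been executed as described in \textup{(a)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\bar n\ne M-2$, or if $n=kM+M-2$ and $H_k>G_n$, then the next folds execute index $n$.
We have $x_n=O(\eps)$, and $z_n$ is the smallest solution of
\begin{equation}\label{eq:error}
\Phi_n(z)=e_n,\qquad e_n=(-1)^{n+1}\,\frac{g(T_n)-(1-\eps)g(S_n)}{\gamma\eps^3}.
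\end{equation}
In particular, $|e_n|\le G_n$.
\item If $n=kM+M-2$ and $H_k<-G_n$, then the last fold occurs in $(n+1,n+2)$ and $g$ returns.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:program}, $|z_m|\le\Gamma$ for $m<n$.
We argue by induction and include $|x_m-\chi_m|\le\eps$ for $m<n$ in the hypothesis.
Let $P_n$ be given by~\eqref{eq:P} with $S_m,T_m$ in place of $a_m,b_m$, and put $\tilde g=(-1)^ng$.
Let $Y$ denote $(-1)^n$ times the output formed with the folds found so far.

\smallskip
\underline{Step 1: The burst.}
Until the next fold we have $Y=P_n+\tilde g$, and~\eqref{eq:output} gives
\begin{equation*}
\partial_+P_n(t)=\int\bigl(r+(-1)^nc(t-\tau)\bigr)\,\d\mu(\tau).
\end{equation*}
The integrand is nonnegative.
It equals $2r$ at the knot $\frac12$ if $T_{n-1}\le t\le n-\frac23$, and at all knots $\tau_k,\tau_k'$ if $n-\frac23\le t\le a_n+\theta$.
So $Y$ increases strictly after $\max\{T_{n-1},-\frac12\}$.
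For $|t-a_n|\le\theta/2$ its slope is $V+O(\eps)$, and $P_n(a_n)=\lambda+O(\eps)$.
Hence $Y$ reaches $\lambda$ at a time $S_n=a_n+O(\eps)$.
Since
\begin{equation*}
(2r-2)(4r+1)w<V=4r(2r-1)w<(2r-1)(4r+1)w,
\end{equation*}
the burst consists of $2r-1$ folds by~\eqref{eq:burst}.

Within distance $3\theta$ of $\ell_{n,i}$ we have $j'=q_i+O(\eps)$.
The equation $Y(S_n)=\lambda$ therefore reads
\begin{equation*}
(\mathcal Dx)_n=q\chi_n+O(\eps^2),\qquad\text{where}\quad (\mathcal Dx)_n=2rq\,x_n+(2r-1)\sum_{i=1}^{\alpha-1}(-1)^iq_i\,x_{n-i}.
\end{equation*}
As $\chi$ has the odd period $M$, we have $\sum_{i=1}^{kN-1}(-1)^i\chi_{n-i}=-\chi_n$ and thus $\mathcal D\chi=q\chi$.
Putting $x_m=\chi_m$ for $m<-\alpha-2$, we obtain $(\mathcal D(x-\chi))_m=O(\eps^2)$ for all $m\le n$.

The filter $\mathcal D$ has the symbol $\mathcal P(-u)$, where $\mathcal P(u)=2rq+(2r-1)\sum_iq_iu^i$.
We use the Enestr\"om-Kakeya argument.
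We have $(1-u)\mathcal P(u)=\sum_{i\ge1}d_i(1-u^i)$ with $d_i\ge0$ and $d_1=q$.
For $|u|\le1$ and $u\ne1$ this has positive real part, and $\mathcal P(1)>0$.
So $\mathcal P$ has no zero in the closed unit disc, and $\mathcal D$ has a causal inverse with summable coefficients.
It follows that $x_m-\chi_m=O(\eps^2)$ for all $m\le n$, which closes the induction for small $\eps$.
In particular,
\begin{equation}\label{eq:side}
S_n-S_{n^\circ}<\ell_{n,\bar n}\qquad\text{if }\bar n\ne0,
\end{equation}
so the cuts do not affect $P_n(S_n)$.

\smallskip
\underline{Step 2: No early fold.}
After the burst, $Y=P_n-(2r-1)j(\cdot-S_n)+\tilde g$.
On $(S_n,S_n+\tau_*)$ its slope is $-(2r-1)w+O(\eps)<0$.
For $S_n+\tau_*\le t\le b_n-\theta/2$, equation~\eqref{eq:own} gives
\begin{equation*}
Y(t)-\lambda=\bigl[P_n(t)-P_n(S_n)-(1-\eps)V_n(t-S_n)\bigr]-\eps\theta(V+\gamma)+O(\eps^3).
\end{equation*}
Cuts are made at lags of odd index.
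By~\eqref{eq:P} and~\eqref{eq:side}, undoing them can only increase the bracket.
Undoing the lifts changes it by $O(\eps^2)$.
The bracket has Lipschitz constant $O(\eps)$ in each folding time, so moving these times to their nominal values also changes it by $O(\eps^2)$.
Now~\eqref{eq:window} applies and yields
\begin{equation*}
Y(t)-\lambda\le-\eps\gamma\theta/2+O(\eps^2)<0 .
\end{equation*}
Here and in the next two steps $Y=\lambda+O(\eps)$, so the opposite threshold plays no role.

\smallskip
\underline{Step 3: The trailing fold.}
Let $t=b_n+s$ with $s=\eps^2z$ and $|s|\le\theta/2$, and abbreviate $\ell_i=\ell_{n,i}$.
By~\eqref{eq:side}, every lag in $P_n(S_n)$ lies on the affine piece that defines $j'$ at its nominal value.
The same holds for $P_n(t)$, except that $t-T_{n^\circ}$ may pass the knot of a cut.
Hence we have the exact identities
\begin{align*}
P_n(S_n)&=P_n^*(a_n)+\sum_{i=1}^{\alpha-1}(-1)^{i-1}\bigl((2r-1)j'(\ell_i)(x_n-x_{n-i})+j'(\ell_i-2\theta)(x_n-\eps^2z_{n-i})\bigr),\\
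P_n(t)&=P_n^*(b_n)+\sum_{i=1}^{\alpha-1}(-1)^{i-1}\bigl((2r-1)j'(\ell_i+2\theta)(s-x_{n-i})+j'(\ell_i)(s-\eps^2z_{n-i})\bigr)\\
&\qquad-\gamma\eps^3\omega_{\bar n}(z-z_{n^\circ})_+ .
\end{align*}
We subtract $1-\eps$ times the first identity from the second.
By~\eqref{eq:S1} all $x_{n-i}$ cancel, and~\eqref{eq:S2} gives
\begin{equation*}
P_n(t)-(1-\eps)P_n(S_n)=P_n^*(b_n)-(1-\eps)P_n^*(a_n)+(1-\eps)V_n(s-x_n)+\gamma\eps^3\bigl(\Phi_n(z)+\beta_{\bar n,0}\bigr).
\end{equation*}
By~\eqref{eq:own}, $(2r-1)j(t-S_n)=(2r-1)j(2\theta)+(1-\eps)V_n(s-x_n)$, so $x_n$ cancels from $Y$ as well.
With~\eqref{eq:bias} and $P_n(S_n)=\lambda-\tilde g(S_n)$ we arrive at
\begin{equation}\label{eq:key}
Y(t)-\lambda=\gamma\eps^3\,\Phi_n(z)+\tilde g(t)-(1-\eps)\tilde g(S_n).
\end{equation}
Where $\Phi_n$ increases, the slope of $Y$ is $O(\eps)$ and at least $\eps\gamma/2-\eps^2>0$.
Under the assumption of~(a), the right-hand side of~\eqref{eq:key} has a zero $z=O(1)$ in the interior of this region.
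By~\eqref{eq:burst}, exactly one fold occurs there.
This proves~(a).

\smallskip
\underline{Step 4: A missed fold.}
Assume now the hypothesis of~(b).
By~\eqref{eq:key}, $Y<\lambda$ for $|t-b_n|\le\theta/2$.
At the end of this interval, $Y=\lambda-\eps\gamma\theta/2+O(\eps^3)$ and the slope is $-\eps\gamma+O(\eps^2)$.
We have $\vartheta<\eta/4$.
By Lemma~\ref{lem:slopes} and~\eqref{eq:comb}, the only further knots passed before time $S_n+\vartheta$ are therefore those near $\ell_i+\theta$, which are passed by the lags $t-T_{n-i}$.
Each of them changes the slope by $(-1)^i$ times its weight.
For $i\ne M-2$ this happens within $O(\eps)$ of $b_n+\theta$, and by~\eqref{eq:balance} the total change is
\begin{equation*}
\eps\sum_{i\ne M-2}(-1)^iq_i+O(\eps^2)=O(\eps^2).
\end{equation*}
For $i=M-2$ the change is negative.
Thus $Y$ stays below $\lambda$ until $S_n+\vartheta$.
At that time the knot $\vartheta$ acts on the burst and raises the slope to $(2r-1)w+O(\eps)<\|\mu\|$.
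A single, late fold follows at
\begin{equation*}
T_n=b_n+12r\theta+O(\eps).
\end{equation*}

\smallskip
\underline{Step 5: Extinction.}
By symmetry of the two thresholds we may assume that $n+1$ is even, so that the count is now $-r$.
As in Step~1, the output $y$ increases.
Near $a_{n+1}$ the late fold gives $y=P_{n+1}^*-12rq\theta+O(\eps)$.
Since $\overline{n+1}=M-1$, equation~\eqref{eq:comb} shows that earlier bursts pass the knots $\tau_k$ at time $a_{n+1}+3\theta+O(\eps)$.
Their trailing folds do so $2\theta$ later, and the knots $\tau_k'$ are reached at $a_{n+1}+13\theta+O(\eps)$.
Up to errors $O(\eps)$ in the slopes and endpoints, $y$ therefore has the slopes
\begin{equation*}
2rq,\quad (r+\tfrac12)q,\quad rq\qquad\text{for $t-a_{n+1}$ in}\quad(0,3\theta),\quad(3\theta,5\theta),\quad(5\theta,13\theta),
\end{equation*}
respectively.
It reaches $\lambda$ at $t^*=a_{n+1}+(9-\frac1r)\theta+O(\eps)$ with slope $rq+O(\eps)$.
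Because
\begin{equation*}
(r-1)(4r+1)w<rq<r(4r+1)w,
\end{equation*}
the burst at $t^*$ has exactly $r$ folds, and the count becomes zero.

It remains to exclude further folds.
For $t^*\le t\le t^*+\frac14$ we have $c(t-\tau_k)=c(t-\frac12)=-r$ and $c(t-\tau_k')\le r$, while $c(t-\vartheta)\le0$ and $c(t-\tau_*)\le0$.
By~\eqref{eq:output}, $\partial_+y\le-rw+O(\eps)$, so $y<\lambda$ on $(t^*,t^*+\frac14]$.

Next we compare $c$ with the square wave $r(-1)^{\lfloor u\rfloor}$, whose integral from any point to $n+1$ lies in $[-r,0]$.
This wave and $c^*$ have period $N$ and mean zero, and their $L^1$-distance over one period is at most $2rN\eta2^M$.
The late fold and the interval $[n+1,t^*]$ add at most $rN\eta2^M$.
As $3rN\eta2^M=0.03$, we obtain
\begin{equation*}
-0.03-O(\eps)\le-\int_u^{t^*}c(v)\,\d v\le r+0.03+O(\eps)\qquad\text{for }t^*-\alpha\le u\le t^*.
\end{equation*}
The knots $\tau_k,\tau_k'$ have total weight $q<4rw$.
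For $t\ge t^*$, the knots $\tau_*,\vartheta,\frac12$ contribute a nonnegative amount to $y$, which is at most $rw/4+O(\eps)$ once $t\ge t^*+\frac14$.
All other knots have total weight $O(\eps)$.
By~\eqref{eq:output} and~\eqref{eq:margin},
\begin{align*}
y(t)&\ge-0.03\,q-O(\eps)>-\lambda&&\text{for }t\ge t^*,\\
y(t)&\le rq+0.37\,rw+O(\eps)<\lambda&&\text{for }t\ge t^*+\tfrac14 .
\end{align*}
Hence there is no fold after $t^*$, and $y=g$ on $[t^*+\alpha,\infty)$.
\end{proof}

\section{Simulation and Undecidability}\label{sec:undecidable}

In the statements of this section, $\lambda>0$, $h<2\lambda$ and $\alpha>0$ are arbitrary rational numbers, $j^\circ$ is any concave folding function with transient $\alpha$, and $\varrho>0$.
The proofs use the normalization of Section~\ref{sec:programming}.

\subsection{Self-sustained folding}

We first answer question~\ref{Q1}.

\begin{theorem}\label{thm:simulation}
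Let $F\colon\R^d\to\R^d$ and $H\colon\R^d\to\R$ be bounded circuit maps.
There is a rational concave folding function $j$ with transient $\alpha$ and $\|j-j^\circ\|_\infty<\varrho$ with the following property.
From any rational $Z\in[-2,2]^d$ one can compute a compactly supported, rational, piecewise linear input $g_0$ such that, for $\Mod_\lambda^{h,j}$ and $k\ge0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $H(F^i(Z))>0$ for $0\le i\le k$, then rounds $0,\dots,k$ are executed after $g_0$ has ended, and a fixed affine function of the distances between the trailing folds of round $k$ equals $F^{k+1}(Z)$.
If this condition holds for all $k$, then $g_0$ is folded endlessly.
\item If $H(F^i(Z))>0$ for $0\le i<k$ and $H(F^k(Z))<0$, then $g_0$ returns.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $j$ be the function constructed above for the program of Lemma~\ref{lem:program}.
We prescribe the folds of the indices $-\alpha-2\le m<0$, where the first burst has $r-1$ folds.
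Put $x_m=\chi_m$ and $(z_{-d-2},\dots,z_{-3})=Z$.
For the other indices put $z_m=-1$ if $\omega_{\bar m}>0$ and $z_m=0$ otherwise.
Then $Z_0=Z$.

We check the assumptions of Lemma~\ref{lem:start} with $T=-\frac12$.
Every positive difference of two prescribed times lies beyond the last knot or within $O(\eps)$ of a point $2\theta$, $\ell$ or $\ell\pm2\theta$ with $\ell\in\Lags$.
The only knots there are the points $\ell_{l,l}$ created by the cuts.
They are avoided because $\chi_l\ne\chi_0$ and $z_m\ne z_{m^\circ}$ for $\bar m=l$.
For $j_0$, Lemma~\ref{lem:carrier}, \eqref{eq:balance} and the argument of Step~1 show that $P_0^*$ increases strictly from $-\lambda$ at $b_{-1}$ to $\lambda$ at $a_0$.
Hence $|s(T)|=|P_0(-\frac12)|<\lambda$ for small $\eps$.

Lemma~\ref{lem:start} now yields a prepared input with $G_n=0$ for all $n\ge0$.
By Theorem~\ref{thm:execution}, its trailing folds perform the run without errors.
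By Lemma~\ref{lem:program}, $Z_k=F^k(Z)$ and $H_k=H(Z_k)$, and both claims follow.
\end{proof}

For example, with $F(Z)=(1-|2Z-1|)_+$ and $H\equiv1$, a distance between two folds evolves by the tent map.
Endless folding can thus be chaotic while the input is identically zero.

\subsection{The return problem}

We turn to question~\ref{Q2}.
A bandlimited input never ends, and its tail perturbs every step of the computation.
We therefore slow the computation down until the required precision grows more slowly than the tail decays.
Let $U\subset\N$ be the halting set.
We use the theorem of Minsky~\cite{Minsky1967} that there is a counter machine $\mathcal C$ which, started with $n$ in its first counter and zero in the others, halts exactly if $n\in U$.
Such a machine has finitely many states and counters.
In each step it tests counters for zero and changes them by at most one.
A real function is \emph{computable} if an algorithm approximates its values to any given accuracy.

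\begin{theorem}\label{thm:undecidable}
There is a rational concave folding function $j$ with transient $\alpha$ and $\|j-j^\circ\|_\infty<\varrho$ such that $\Mod_\lambda^{h,j}$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Deciding whether a compactly supported, rational, piecewise linear input returns is many-one equivalent to the halting problem.
\item For every sufficiently large $\Omega$ there are a computable $\phi\in\PW_\Omega$ and a computable sequence of rational numbers $A_n\in[\frac78,\frac98]$, $n\ge n_0$, such that $A_n\phi$ returns if $n\in U$ and is folded endlessly if $n\notin U$.
In particular, no algorithm decides for rational $A$ whether $A\phi$ returns.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Step 1: A slow machine.}
We extend $\mathcal C$ to a machine $\mathcal C'$ that can inspect an external flag.
It begins with all counters zero in a start state that is never revisited and does not inspect the flag.
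It then inspects the flag repeatedly.
If the flag is down, it increments the first counter, and once the flag is up, it runs $\mathcal C$.
After the $i$-th of these steps it idles for at least $i+3$ steps.
For this it increments an extra counter and moves its content to a second extra counter and back.
Hence, after $k$ steps all counters are at most $C_0\sqrt{k+1}$, for some constant $C_0$.
While the flag is down, the inspections take place at computable steps $k_0<k_1<\dots$ with $k_{n+1}\ge k_n+3$.
If the flag is first found up at step $k_n$, then $\mathcal C'$ halts exactly if $n\in U$.

We code the states by distinct rational numbers in $[0,1]$ and a counter value $m$ by $2^{-m}$.
A last coordinate $\xi$ holds the flag.
Choose a rational $0<\delta\le\frac18$ such that the closed $\delta$-intervals around the state codes are disjoint.
We consider boxes that are products of one such interval, of $[\frac34,\frac54]$ (zero) or $[0,\frac58]$ (positive) for each counter, and of an interval for $\xi$.
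The latter is $[-\frac14,\frac14]$ (down) or $[\frac12,2]$ (up) in the inspecting state, and $[-2,2]$ otherwise.

On each box, a step of $\mathcal C'$ sets the state code to a constant and multiplies each counter coordinate by $\frac12$, $1$ or $2$.
This defines all but the last coordinate of $F$.
The last one is $-1$ in the start state and $\max\{-1,\min\{1,2\xi\}\}$ otherwise.
Let $H=-1$ in the halting state and $H=1$ otherwise.
The boxes $\mathcal B$ are disjoint, and each of these coordinate functions $f_{\mathcal B}$ is bounded by $3$ on its box.
For a large integer $L$, the formula
\begin{equation*}
\sum\nolimits_{\mathcal B}\max\{-u_{\mathcal B},\min\{u_{\mathcal B},f_{\mathcal B}\}\},\qquad u_{\mathcal B}(Z)=3\bigl(1-L\dist_\infty(Z,\mathcal B)\bigr)_+,
\end{equation*}
extends them to bounded circuit maps $F$ and $H$.
Let $j$ be given by Theorem~\ref{thm:simulation}.

\smallskip
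\underline{Step 2: Proof of (a).}
Let $Z$ code the configuration in which $\mathcal C'$ starts to run $\mathcal C$ on $n$.
The input from Theorem~\ref{thm:simulation} returns exactly if $n\in U$.
Conversely, the folds of a rational piecewise linear input can be computed exactly, one after another.
Such an input with compact support returns exactly if, after the end of its support, the count vanishes on an interval of length $\alpha$.
So the set of returning inputs is recursively enumerable and reduces to $U$.

\smallskip
\underline{Step 3: The pulse.}
Let $g_0$ be the $\Cont^1$ version, from Lemma~\ref{lem:start}, of the input that loads the initial configuration of $\mathcal C'$ with $\xi=0$.
Choose a rational $0<\Delta\le\frac18$ so small that the following holds for all $A\in I=[1-\Delta,1+\Delta]$.
The input $Ag_0$, and every input within a fixed $\Cont^1$-distance of it on $(-\infty,-\frac12]$, has the initial folds required of a prepared input, with $Z_0$ within $\delta$ of the intended code.

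Let $\psi$ be a $\Cont^1$ spline with rational data that equals $-\gamma\eps^3$ for $|t-b_{M-3}|\le\theta/2$ and vanishes for $|t-b_{M-3}|\ge\theta$, with $|\psi|\le\gamma\eps^3$ and $\psi'=O(\eps^3)$.
By~\eqref{eq:error}, the input $A\psi$ causes the error $e_{M-3}=A$ and no other.
To make $g_1=g_0+\psi$ bandlimited, we use a product of the type introduced by Ingham~\cite{Ingham1934},
\begin{equation*}
W(t)=C_W\prod_{i\ge1}\sinc^2\Bigl(\frac{t}{6\,i^{3/2}}\Bigr),\qquad \int_\R W(t)\,\d t=1,
\end{equation*}
where $\sinc t=\sin(t)/t$.
Its bandwidth is $\frac13\sum_ii^{-3/2}<1$.
Every factor with $i\le(|t|/(6\e))^{2/3}$ is at most $\e^{-2}$, so $W(t)\le C_1\exp(-|t|^{2/3}/C_1)$ for some $C_1$.
For rational $\Omega$, which suffices because the spaces $\PW_\Omega$ are nested, the function $\phi=g_1*(\Omega W(\Omega\,\cdot))$ is computable and belongs to $\PW_\Omega$.
As $\Omega\to\infty$,
\begin{equation}\label{eq:tail}
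\sup\nolimits_t\ \exp(|t|^{3/5})\,\bigl(|\phi(t)-g_1(t)|+|\phi'(t)-g_1'(t)|\bigr)\to0 .
\end{equation}
Indeed, on a bounded neighbourhood of the support of $g_1$ this is the convergence of an approximate identity, and outside it follows from the decay of $W$.

For large $\Omega$, all inputs $A\phi$ with $A\in I$ are therefore prepared.
By Theorem~\ref{thm:execution}, Lemma~\ref{lem:program} and~\eqref{eq:tail}, the executed rounds satisfy
\begin{equation*}
Z_1=F(Z_0)+A\mathbf u_d+R_0,\qquad Z_{k+1}=F(Z_k)+R_k\quad(k\ge1),
\end{equation*}
where, for large $\Omega$ and uniformly in $A\in I$,
\begin{equation}\label{eq:sum}
\sum\nolimits_k2^{C_0\sqrt{k+2}}\,\|R_k\|_\infty\le\min\{\delta,\Delta/4\}.
\end{equation}
Likewise, $|H_k-H(Z_k)|<\frac12$ and $G_{kM+M-2}<\frac12$.

Write a counter coordinate after $k$ steps as $2^{-m_k}(1+\iota_k)$, where $m_k$ is the value of the counter.
A correctly simulated step gives $|\iota_{k+1}-\iota_k|\le2^{m_{k+1}}\|R_k\|_\infty$.
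By induction and~\eqref{eq:sum}, $|\iota_k|\le\frac14$, so every zero test is answered correctly.
The state code is always correct up to $\delta$, and $|\xi|\le2$.
Hence the folds simulate $\mathcal C'$ as long as $\xi$ lies in $[-\frac14,\frac14]\cup[\frac12,2]$ at each inspection.
If this holds at all inspections, then by Theorem~\ref{thm:execution} the input $A\phi$ returns if $\mathcal C'$ halts and is folded endlessly otherwise.

\smallskip
\underline{Step 4: The gain selects the instance.}
Let $\xi_k(A)$ be the last coordinate of $Z_k$.
Up to errors of at most $\Delta/4\le\frac1{32}$, we have $\xi_1=A-1$ and $\xi_{k+1}=\max\{-1,\min\{1,2\xi_k\}\}$.
For $A=1\pm\Delta$, the quantity $\pm\xi_k-\Delta/4$ is positive and at least doubles in each step until $\xi_k$ leaves $(-\frac14,\frac14)$.
So there is $k^*$ such that for $A=1+\Delta$ the sequence has left this interval at the upper end by step $k^*$, and for $A=1-\Delta$ at the lower end.

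By the proofs of Lemma~\ref{lem:start} and Theorem~\ref{thm:execution}, each folding time is the unique zero, in a known interval, of a function whose slope has one sign and is bounded away from zero.
This function depends continuously and computably on $A$ and on the earlier folding times.
Up to and including the first exit from $(-\frac14,\frac14)$, the numbers $\xi_k(A)$ are thus continuous and computable in $A$.

Fix $k\ge k^*$.
Put $\Xi(A)=\xi_k(A)$ if $|\xi_i(A)|<\frac14$ for $1\le i\le k$, and $\Xi(A)=\pm\frac14$ otherwise, according to the side of the first exit.
A value of $\xi_i$ close to $\pm\frac14$ is followed by an exit on the same side, so $\Xi$ is continuous on $I$.
Since $\Xi(1\pm\Delta)=\pm\frac14$, the set of $A$ with
\begin{equation*}
|\xi_i(A)|<\tfrac14\quad(1\le i\le k),\qquad \xi_k(A)>\tfrac18
\end{equation*}
is open and nonempty.
We find a rational point in it by verifying these strict inequalities, in the order of $i$, for all rational $A\in I$ in parallel.
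For such a gain, $\xi_{k+1}\ge\frac7{32}$, $\xi_{k+2}\ge\frac{13}{32}$ and $\xi_i\ge\frac12$ for all executed steps $i\ge k+3$.

For all $n$ with $k_{n-1}\ge k^*$, let $A_n$ be the gain found for $k=k_{n-1}$.
The flag is then down at the steps $k_0,\dots,k_{n-1}$ and up at step $k_n$.
By Step~3, $A_n\phi$ returns if $n\in U$ and is folded endlessly otherwise.
\end{proof}

The reconstruction method of~\cite{Beckmann2026} requires an observation window that contains all folds.
For the encoder above, no algorithm can supply such a window, even if return is promised.

\begin{corollary}\label{cor:time}
Let $j$ and $\phi$ be as in Theorem~\ref{thm:undecidable}.
There is no computable function $\rho\colon\mathbb Q\to\N$ such that every returning input $A\phi$ with rational $A\in[\frac78,\frac98]$ satisfies $\Mod_\lambda^{h,j}(A\phi)=A\phi$ on $[\rho(A),\infty)$.
\end{corollary}

\begin{proof}
Suppose that $\mathcal C'$ halts after $k$ steps for the gain $A_n$.
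In normalized time, a fold then occurs after $kM$, and at this fold the output has modulus $\lambda$ and differs from the input.
So $\rho(A_n)$ would give a computable bound for $k$, and hence for the running time of $\mathcal C$ on every $n\in U$ with $n\ge n_0$.
This would decide $U$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Letting the folding times depend on the transient keeps the output of a modulo encoder in range, but the resulting feedback can carry out arbitrary computations.
For all rational $\lambda$, $h$ and $\alpha$, the concave folding functions with an undecidable return problem are uniformly dense among all concave folding functions.
In particular, they approximate the linear transition.
Sufficient conditions for return and for endless folding can be sharpened, but no effective conditions can cover all concave folding functions and all bandlimited inputs.

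Our folding functions are specially constructed, their bursts are large, and the counters rely on exact timing.
We make no claim about hardware with persistent noise.
The following questions are not settled here.
\begin{itemize}
\item How many knots are needed for undecidability, and is return decidable for the linear transition itself?
\item Does undecidability persist if $\Omega\alpha$ is small and the amplitude of the input is large?
\item Does it hold for the delayed operator of~\cite{Beckmann2026}, whose reset time forbids simultaneous folds, when the folding function is concave?
\end{itemize}

\end{document}
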